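# Contract Fulfillment in Second Price Auctions from Forecasts of Low-Order Overlaps: Tight Bounds with and without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal bidding plan of Kinnear, Mazumdar and Marbach for $N$ impression contracts uses a supply forecast for each of up to $2^N-1$ cells cut out by the targeting sets. We determine the worst-case loss, in their fluid model, when exact forecasts are available only for intersections of at most $k$ targeting sets. Let $n=\max\{1,N/k^2\}$. Given a budget known to be sufficient, the best fraction of every quota that can be guaranteed is $\Theta(1/n)$ for a plan fixed in advance. It is $\Theta(1/\sqrt n)$ for a feedback policy, which observes current and past supply curves. When supply is proportional to the $d$-th power of the bid and all quotas must be met, the best cost ratio is $\Theta_d(n^{1/d})$ for a plan and $\Theta_d\big(n^{1/d}/(\log 2n)^{1+1/d}\big)$ with feedback. The bounds concern information, and we make no claim of computational efficiency.

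**Keywords.** Computational Advertising; Real-time Bidding; Second Price Auction; Approximate Inclusion–Exclusion; Online Allocation

## 1 Introduction

A demand side platform (DSP) sells contracts that promise a number of impressions, from a targeted audience, by a deadline. It then buys the impressions in real-time auctions. Since audiences overlap, the contracts compete for the same supply.

Kinnear, Mazumdar and Marbach [9] solve this planning problem for second price auctions with time-varying supply. They partition the audiences into disjoint cells, attach a forecast supply curve to each cell, and obtain optimal bids from a finite convex program. A receding horizon then adjusts the bids as supply is observed.

For exact forecasts, the cost of this plan cannot be improved. The remaining question concerns its input. With one binary attribute per contract there are $2^N-1$ cells, each needing a curve for each period. A DSP may instead have forecasts for single audiences, for pairs, and perhaps for somewhat larger intersections. We ask what can be guaranteed from such forecasts, and how far observing the market can replace the missing ones.

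### 1.1 Literature Review

The model, the convexity of acquisition costs and the use of one pseudo-bid per contract are from [9]. In guaranteed display advertising, Vee et al. [14] plan from a sample of future impressions, and Chen et al. [3] study re-optimization under a wrong forecast of volume. A sample carries information about overlaps of every order, which our forecasts do not.

Linial and Nisan [11] showed that intersections of order at most $k$ determine the measure of a union of $N$ sets up to a factor $\Theta(N/k^2)$ when $k\le\sqrt N$. Kahn, Linial and Samorodnitsky [8] sharpened the estimates for larger $k$. Propositions 3.1 and 3.2 below are versions of this phenomenon, and the square nodes in the second resemble those of Špalek [13]. These results estimate a number. A bidder must instead serve every contract, and must act before seeing the future.

The closest online results concern max-min allocation of divisible goods when each agent's total value is known. Banerjee et al. [1] proved a lower bound of order nearly $\sqrt N$ on the competitive ratio. Barman, Khan and Maiti [2] achieved $O(\sqrt N\log N)$, and Huang et al. [7] achieved $O(\sqrt{N\log N})$. These papers allow general values, so they are not special cases of ours, but their predictions are analogous to $k=1$. From [2, 7] we take the idea of combining a greedy rule with a reserve for a few endangered agents. They identify those agents one at a time from their remaining supply, which makes no use of overlaps.

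Contention resolution under pairwise independence [4, 6] also works from low-order marginals. There the marginals have product form, whereas ours are arbitrary.

### 1.2 Contributions

We find the optimal worst-case order of four quantities, for all $N$ and $k$. Write $n=\max\{1,N/k^2\}$.

| | Plan | Feedback |
|---|---|---|
| Fill rate within a budget known to suffice (any continuous supply curves) | $\Theta(1/n)$ | $\Theta(1/\sqrt n)$ |
| Cost ratio for complete fulfillment (supply $\propto x^d$, optimal cost unknown) | $\Theta_d(n^{1/d})$ | $\Theta_d\big(n^{1/d}/(\log 2n)^{1+1/d}\big)$ |

The constants do not depend on the quotas, the deadlines or the number of periods.

The main results are in the last column. Feedback takes exactly a square root of the loss in fill rate, yet it saves only a power of a logarithm in cost. We know of no earlier bounds for either problem when $k\ge2$.

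The impossibility results apply to every receding horizon scheme whose knowledge of the future is limited to the forecast. The matching feedback policies observe the supply curves of the current period, and their existence is proved by a minimax argument.

### 1.3 Outline

Section 2 gives the model and Section 3 collects three tools. Sections 4 and 5 determine the fill rates of plans and of feedback policies. Section 6 determines the two cost ratios. Two polynomial calculations are in the Appendix.

## 2 Market Model and Overlap Forecasts

### 2.1 Supply Curves and Costs

There are $N$ contracts with quotas $C_i>0$, and periods $t=1,\dots,T$. The *type* of an item is the nonempty set $B\subseteq[N]$ of contracts whose targeting it matches and whose deadlines have not passed. Deadlines are therefore encoded in the types.

A *market* is a family of supply curves $W_B(x,t)\ge0$, continuous and nondecreasing in $x\ge0$. Here $W_B(x,t)$ is the number of type $B$ items in period $t$ whose highest competing bid, or *price*, is at most $x$. Bidding $x$ wins these items at cost
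$$f_B(x,t)=\int_0^x u\,dW_B(u,t).$$

An *action* for $(B,t)$ is a finite lottery over abstention and pairs $(i,x)$ with $i\in B$. A pair of probability $\gamma$ delivers $\gamma W_B(x,t)$ items to contract $i$ and costs $\gamma f_B(x,t)$. As in [9], all quantities are fluid. The *fill* of contract $i$ is its total delivery divided by $C_i$.

The cheapest way to win $s$ items of one type in one period is to buy the $s$ cheapest, and these can be divided among $B$ at will. Their cost is convex and nondecreasing in $s$ and vanishes at $0$ [9, Propositions 2.4 and 5.1]. We write $J^\star(W)$ for the least cost of fulfilling all contracts in a known market $W$.

### 2.2 Forecasts and Policies

**Definition 2.1 (Forecast of Order $k$).** The forecast of order $k$ of a market consists of the curves
$$W^I(x,t)=\sum_{B\supseteq I}W_B(x,t),\qquad 1\le|I|\le k,\quad 1\le t\le T.$$

For $k=N$ the forecast determines the market, and we recover the setting of [9].

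Say that a function $P(B)$ has *degree at most $k$* if $P(\emptyset)=0$ and $P$ is a polynomial of degree at most $k$ in the indicators $\mathbf 1[i\in B]$. Such a function is a linear combination of the functions $\mathbf 1[I\subseteq B]$ with $1\le|I|\le k$. Consequently
$$\sum_BP(B)W_B(x,t)\quad\text{and}\quad\sum_BP(B)f_B(x,t)\quad\text{are determined by the forecast.}\tag{1}$$

**Definition 2.2 (Plan, Feedback Policy).** A *plan* fixes all actions from the forecast, the quotas and the budget, if there is one. A *feedback policy* may also use, in period $t$, all curves $W_B(\cdot,s)$ with $s\le t$.

### 2.3 Performance Measures

Given a budget $K>0$, a market is *admissible* if all contracts can be fulfilled in it at cost at most $K$. Let $\Phi_{\rm plan}(N,k)$ be the supremum of the numbers $\varphi\le1$ with the following property. For every horizon, quotas, budget and forecast, some plan spends at most $K$ and gives every contract fill at least $\varphi$ in every admissible market with that forecast. Define $\Phi_{\rm fb}(N,k)$ in the same way for feedback policies.

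For $d>0$, a market is *$d$-elastic* if $W_B(x,t)=\lambda_t(B)x^d$ and every contract is eligible for some supply. Let $\Gamma_{\rm plan}(N,k,d)$ be the infimum of the numbers $\Gamma$ with the following property. For every horizon, quotas and forecast, some plan fulfills all contracts at cost at most $\Gamma J^\star(W)$ in every $d$-elastic market $W$ with that forecast. Define $\Gamma_{\rm fb}$ in the same way. In this problem the bidder is given no bound on $J^\star(W)$.

## 3 Overlap Forecasts: Preliminaries

Our first tool divides an item among the eligible contracts so that the resulting deliveries are determined by the forecast.

**Proposition 3.1 (Polynomial Shares).** *For all integers $M,k\ge1$ there is a nonnegative polynomial $a$ of degree at most $k-1$ with*
$$\sum_{h=0}^{M-1}a(h)=1,\qquad a(0)\ge1-e^{-k^2/(4M)}.$$

The proof is in the Appendix. Given an ordering of at most $M$ contracts, let $\operatorname{rk}_i(B)$ be the number of them that belong to $B$ and precede $i$. The shares
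$$\mathbf 1[i\in B]\,a(\operatorname{rk}_i(B))\tag{2}$$
have degree at most $k$ and sum to at most one. The first eligible contract receives $a(0)$. We will often use $1-e^{-u}\ge u/(1+u)$.

The second tool hides a shortage. For a measure $\mu$ on types, write $|\mu|$ for its total mass. Its *overlaps of order $k$* are the numbers $\sum_{B\supseteq I}\mu(B)$ with $1\le|I|\le k$. It is *symmetric* if $\mu(B)$ depends only on $|B|$.

**Proposition 3.2 (Indistinguishable Supplies).** *For all $M,k\ge1$ there are symmetric measures $\mu,\nu$ on the nonempty subsets of $[M]$ that have the same overlaps of order $k$, are supported on sets of size at most $(M+1)/2$, and satisfy*
$$\mu(\{i\})=1\ \text{ for all } i,\qquad|\nu|\le10k^2.$$

This is also proved in the Appendix. The third tool controls how fast a posterior can rise. Call the law of a finitely supported sequence $X_1,X_2,\dots,X_\ell$ *dyadic* if all conditional probabilities of $X_t$ given $X_1,\dots,X_{t-1}$ are dyadic rationals. Dyadic laws of full support are dense among the laws on a given finite set of sequences.

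**Proposition 3.3 (Slow Revelation).** *A sequence with a dyadic law can be generated from consecutive finite blocks of fair bits, with $X_1,\dots,X_t$ determined by the first $t$ blocks, so that the following holds. For every nonnegative function $P$ of the sequence, the martingale $\mathbb E[P\mid\text{bits so far}]$ at most doubles with each bit, and it equals $\mathbb E[P\mid X_1,\dots,X_t]$ at the end of block $t$.*

**Proof:** Use block $t$ to sample $X_t$ from its conditional law. The later terms depend on the first $t$ blocks only through $X_1,\dots,X_t$, which gives the last assertion. Each value of the martingale is the average of its two possible next values, and both are nonnegative. ∎

## 4 Fill Rates of Plans

We first show that order $k\ge2\sqrt{N\ln(1/\varepsilon)}$ suffices to deliver a fraction $1-\varepsilon$ of every quota.

**Proposition 4.1 (Ranked Plans).** *Let $W^\circ$ be admissible and let $\theta=1-e^{-k^2/(4N)}$. Some plan gives every contract fill at least $\theta$, at cost at most $\theta K$, in every market with the same forecast as $W^\circ$, admissible or not.*

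**Proof:** Fix a solution in $W^\circ$ of cost at most $K$, and let $\bar x$ be its largest bid. Take $a$ from Proposition 3.1 with $M=N$. A *ranked plan* consists of an ordering of the contracts and bids $x_i\in[0,\bar x]$. It plays $(i,x_i)$ with probability (2). By (1), its deliveries $y$ and cost $z$ depend only on the forecast, so we may evaluate them in $W^\circ$.

The pairs $(y,z)$ of finite mixtures of ranked plans form a compact convex set. Suppose it misses $\{y\ge\theta C,\ z\le\theta K\}$. Strict separation gives $p\in\mathbb R_+^N$ and $\beta\ge0$ such that every ranked plan satisfies
$$p\cdot y-\beta z<\theta(p\cdot C-\beta K).\tag{3}$$

Define
$$U_{B,t}(u)=\max_{0\le x\le\bar x}\big[uW^\circ_B(x,t)-\beta f^\circ_B(x,t)\big].$$
This is nonnegative and nondecreasing in $u\ge0$. For $u=p_i$ the maximum is attained, for all $B$ and $t$ at once, by $x_i=\min\{\bar x,p_i/\beta\}$, or by $x_i=\bar x$ if $\beta=0$. Use these bids and order the contracts by decreasing $p_i$. Then
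$$p\cdot y-\beta z=\sum_{t,B}\sum_{i\in B}a(\operatorname{rk}_i(B))\,U_{B,t}(p_i)\ \ge\ \theta\sum_{t,B}\max_{i\in B}U_{B,t}(p_i)\ \ge\ \theta(p\cdot C-\beta K).$$
The last step evaluates the fixed solution. This contradicts (3). ∎

The proposition also applies to a subset $X$ of the contracts, with $B$ replaced by $B\cap X$ and $N$ by $|X|$.

For the converse, it is not enough to use $\mu$ and $\nu$ as two markets, because the scarce one would not be admissible. We construct $N$ admissible markets, each of which forces a different contract to rely on the same crowded types.

**Theorem 4.1 (Optimal Fill Rate of a Plan).** *For all $N,k\ge1$,*
$$1-e^{-k^2/(4N)}\le\Phi_{\rm plan}(N,k)\le\frac{20k^2}{N}.$$
*The upper bound holds already for one period, unit quotas and a budget that never binds.*

**Proof:** The lower bound is Proposition 4.1. For the upper bound, take $\mu,\nu$ from Proposition 3.2 with $M=N$. Let $\nu'(B)$ be the weight that $\nu$ gives to one set of size $|B|+1$, with $\nu'([N])=0$. Since $\binom Nh\le\binom N{h+1}$ when $h+1\le(N+1)/2$, we have $|\nu'|\le|\nu|$.

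For $v\in[N]$, consider the market with prices uniform on $[0,1]$ and item counts
$$\lambda^v(B)=\begin{cases}\nu(B)+\nu'(B),&v\in B,\\ \mu(B)+\mu(B\cup\{v\}),&v\notin B.\end{cases}$$

*The forecasts agree.* Put $\Delta=\mu-\nu$. The difference $\lambda^v-(\mu+\nu')$ equals $-\Delta(B)$ if $v\in B$, and $\Delta(B\cup\{v\})$ otherwise. Sum it over $B\supseteq I$, where $1\le|I|\le k$. If $v\in I$, the sum is minus an overlap of $\Delta$, hence zero. If $v\notin I$, the terms for $B$ and $B\cup\{v\}$ cancel.

*Each market is admissible* for unit quotas and a large budget. A contract $i\ne v$ has at least one item of type $\{i\}$. The types containing $v$ hold at least $\sum_{B\ni v}\nu(B)=\sum_{B\ni v}\mu(B)\ge1$ items.

Now let a plan assign type $B$ to contract $i$ with probability $\gamma_{iB}$. Its delivery to $v$ in market $\lambda^v$, summed over $v$, is at most
$$\sum_B\big(\nu(B)+\nu'(B)\big)\sum_{v\in B}\gamma_{vB}\le20k^2.$$
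Some $v$ therefore receives at most $20k^2/N$. ∎

## 5 Fill Rates with Feedback

A feedback policy solves the preceding example exactly, since it sees the only period. Its difficulty comes from supply that changes over time. Until Theorem 5.1 we assume $k\le\sqrt N$, so that $\sqrt n=\sqrt N/k$, and we put
$$m=k\sqrt N=N/\sqrt n .$$

### 5.1 A Hidden Shortage

**Proposition 5.1 (Limit of Feedback).** *We have $\Phi_{\rm fb}(N,k)\le22/\sqrt n$, already for two periods and a budget that never binds.*

**Proof:** Form $G=\lfloor\sqrt n\rfloor$ disjoint groups of $M=\lfloor N/G\rfloor$ contracts. Give any remaining contracts enough private supply. Take $\mu,\nu$ from Proposition 3.2, let every quota be $|\mu|/M$, and let prices be uniform on $[0,1]$.

Period 1 has $|\mu|$ items eligible for all contracts. In period 2, one hidden group has supply $\nu$ on its own subsets, and every other group has supply $\mu$ on its own subsets. The forecast does not depend on which group is hidden. Each market is admissible: the hidden group shares period 1, and every other group divides each of its items equally among the eligible contracts.

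The policy's action in period 1 is the same in all these markets, and it gives some group at most $|\mu|/G$ items. If that group is hidden, its average fill is at most
$$\frac1G+\frac{|\nu|}{|\mu|}\le\frac1G+\frac{10k^2}M\le\frac{22}{\sqrt n}.$$
Here we used $G\ge\sqrt n/2$ and $M\ge N/(2\sqrt n)$. ∎

### 5.2 Removing Prices

We reduce the matching guarantee to a problem without prices. A *supply* is an array $\lambda=(\lambda_t(B))$ of item counts. An *allocation* divides the items among eligible contracts. An allocation rule is *causal* if its division in period $t$ depends only on $\lambda_1,\dots,\lambda_t$.

**Proposition 5.2 (Causal Allocation).** *Let $\mathcal M$ be a family of supplies for at most $N$ contracts, all with the same overlaps of order $k$ in each period. Suppose that*

- *(H1) in some member of $\mathcal M$, all contracts can be fulfilled;*
- *(H2) in every member of $\mathcal M$, all but at most $m$ contracts can be fulfilled simultaneously.*

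*Then some causal rule gives every contract fill at least $c/\sqrt n$ in every member of $\mathcal M$. Here $c\in(0,1]$ is an absolute constant.*

We prove this in Sections 5.3 and 5.4, after deriving its consequence for bidding.

**Proposition 5.3 (Budgeted Bidding).** *We have $\Phi_{\rm fb}(N,k)\ge c/(10\sqrt n)$.*

**Proof:** Set the price cap $x_i=2K/(mC_i)$. In any admissible market, a solution of cost at most $K$ spends more than $K/m$ on at most $m$ contracts. By Markov's inequality, each other contract $i$ receives at least $C_i/2$ items of price at most $x_i$. Fix one admissible market with the given forecast, and let $X$ be its set of exceptional contracts.

By Proposition 4.1, a plan of cost at most $K$ gives each contract in $X$ fill at least $1-e^{-k^2/(4m)}\ge1/(5\sqrt n)$.

For the other contracts, give an item of type $B$ and price $u$ the reduced type $\{i\in B\setminus X:u\le x_i\}$. The overlap of the reduced supply at $I$ is $W^I(\min_{i\in I}x_i,t)$, which the forecast determines. The reduced supplies of the admissible markets satisfy (H1) and (H2) for the quotas $C_i/2$, $i\notin X$.

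Run the rule of Proposition 5.2, and stop buying for $i$ once it has $cC_i/(2\sqrt n)$ items. The items selected have total price at most
$$\sum_ix_i\,\frac{cC_i}{2\sqrt n}\le\frac{cNK}{m\sqrt n}\le K.$$
A feedback policy can buy the same quantity of each original type in each period by taking the cheapest items, at no greater cost.

Finally, mix the two policies with equal probabilities. ∎

### 5.3 Forecasts of Bounded Order ($k\le5$)

In this case an explicit rule proves Proposition 5.2. It follows the greedy-and-reserve scheme of [2, 7].

Spread each period uniformly over a unit interval of time. By (H1), at least $C_i$ items are eligible for contract $i$. The forecast therefore determines a time $\sigma_i$ after which exactly $C_i/2$ of them arrive.

Give half of each item to the eligible contract of smallest quota among those whose fill from these halves is still below $1/\sqrt N$. This creates total fill at most $\sqrt N$. Call $i$ *late* if it is still below that level at time $\sigma_i$, and let $\ell$ be the number of late contracts.

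The allocation in (H2) gives at least $\ell-m$ late contracts fill at least $1/2$ before their times $\sigma_i$. From each item so used, the greedy rule creates at least half as much fill. Hence $(\ell-m)/4\le\sqrt N$, so $\ell\le9\sqrt N$.

The other halves can therefore give each late contract a share $1/(18\sqrt N)$ of every eligible item after $\sigma_i$. Every contract ends with fill at least $1/(36\sqrt N)\ge1/(180\sqrt n)$.

### 5.4 Forecasts of General Order ($k\ge6$)

A contract can now be endangered through its membership of a group, although its own supply is ample. We identify the endangered contracts by passing to a Bayesian problem, in which they are the contracts whose posterior probability of being inspected becomes large.

Round each quota down to a power of two. This preserves (H1) and (H2) and loses at most a factor of two.

**Step 1: Reduction to a prior.** A causal rule is a point in a product of compact convex sets, one for each history. Each fill in each supply is a continuous linear function of that point. By compactness, it suffices to serve each finite subfamily of $\mathcal M$.

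By the minimax theorem, it then suffices to show the following. For every prior on pairs $(\lambda,v)$, consisting of a supply from the subfamily and a contract, some causal rule gives $v$ expected fill $\Omega(1/\sqrt n)$, with an absolute constant.

Let $V$ be the best expected fill of $v$. It is continuous in the prior, so we may assume that $(\lambda_1,\dots,\lambda_T,v)$ has a dyadic law. Generate it from $T+1$ blocks as in Proposition 3.3. Let $w_i$ be the martingale $\mathbb P(v=i\mid\text{bits so far})$, and let $w_i(t)$ be its value after block $t$. Maximizing item by item gives
$$V=\mathbb E\sum_{t,B}\lambda_t(B)\max_{i\in B}\frac{w_i(t)}{C_i}.\tag{4}$$
The same calculation shows that a rule which sees the first $t$ blocks in period $t$ also achieves at most $V$. We may therefore use such rules to bound $V$ from below.

**Step 2: Flagged contracts.** Let $\delta=1/(8m)$. At most $8m$ contracts have $w_i(0)\ge\delta$. Apply Proposition 4.1 to them, using (H1) with uniform prices and a large budget. Each obtains fill at least $1-e^{-k^2/(32m)}\ge1/(33\sqrt n)$ in every supply. If $v$ is one of them with probability at least $1/4$, we are done. Assume otherwise, and put
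$$A=\{i:\ 1/(8N)\le w_i(0)<\delta\}.$$

For $i\in A$, stop $w_i$ at the first bit at which it leaves $[1/(8N),\delta)$. It does leave, since it ends at $0$ or $1$. Call $i$ *flagged* if it leaves upward, and let $\tau_i\le T+1$ be the block containing that bit. The stopped value of a flagged contract lies in $[\delta,2\delta]$.

Order the flagged contracts by the bit at which they are flagged, breaking ties by index. Let $R$ consist of the first $\lceil64m\rceil$ of them, or all of them if there are fewer.

By optional stopping, the expected number of flagged contracts is at most $1/\delta=8m$. So some flagged contract lies outside $R$ with probability at most $1/8$. For each $i$, the probability that $v=i$ and that $w_i$ starts or stops below $1/(8N)$ is at most $1/(8N)$. Hence
$$\mathbb P(v\in R)\ge1-\tfrac14-\tfrac18-\tfrac18=\tfrac12 .$$
Membership of $i$ in $R$ is known when $w_i$ stops, so $\mathbb P(v\in R)\le2\delta\,\mathbb E|R|$. Therefore
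$$\mathbb E|R|\ge2m.\tag{5}$$

**Step 3: A static rule.** Let $r=\lfloor k/6\rfloor\ge k/12$, and let $T_r$ be the Chebyshev polynomial of degree $r$. Define
$$F(h)=\frac{1-T_r(1-2h/N)}{2r^2h/N},\qquad b(h)=\frac{F(h)^4}{\sum_{l=0}^{N-1}F(l)^4},\qquad\phi(h)=1-\sum_{l=0}^{h-1}b(l).$$
The function $F$ is a polynomial of degree $r-1$, with $F(0)=1$ and $0\le F(h)\le N/(r^2h)$ on $(0,N]$. On $\{0,\dots,N\}$, the function $\phi$ is a polynomial of degree at most $4r-3$, and it is nonincreasing from $1$ to $0$. With $L=\lceil4\log_2(N/r^2)\rceil$,
$$\sum_{l=0}^{N-1}l\,\phi(l+1)=\sum_{h=0}^{N-1}\binom h2b(h)\le b(0)\Big(\frac N{r^2}\Big)^4\sum_{h\ge1}\frac1{2h^2}\le2^Lb(0).\tag{6}$$

Order $A$ by increasing quota, and give $i\in B\cap A$ the share $b(\operatorname{rk}_i(B))$ of type $B$. The total fill created by one item, and by the whole supply, are respectively
$$g(B)=\sum_{i\in B\cap A}\frac{b(\operatorname{rk}_i(B))}{C_i},\qquad S=\sum_{t,B}\lambda_t(B)g(B).$$
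The shares have degree at most $k$, so each contract's fill is deterministic. Each $i\in A$ equals $v$ with probability at least $1/(8N)$. Thus
$$S\le8NV.\tag{7}$$

For $i\in A$, put
$$A_i=\{j\in A:C_j\le C_i\},\qquad A_i^-=\{j\in A:C_j\le2^{-L}C_i\}.$$
The members of $B\cap A_i$ occupy the first ranks in $B\cap A$, so
$$g(B)\ge\frac{1-\phi(|B\cap A_i|)}{C_i}.\tag{8}$$

We also need a bound on conflicts between very different quotas. Define
$$e_i=\frac1{C_i}\sum_t\sum_{B\ni i}\lambda_t(B)\,\phi(|B\cap A_i|)\,|B\cap A_i^-|.$$
The function being summed has degree at most $4r-1\le k$, so $e_i$ is deterministic.

Fix a type $B$ that meets $A$, and let $C_{\min}$ be the least quota in $B\cap A$. A contract $i$ of rank $l$ has $|B\cap A_i^-|\le l$ and $|B\cap A_i|\ge l+1$. It contributes only if $C_i\ge2^LC_{\min}$. By (6), one item of type $B$ contributes at most $b(0)/C_{\min}\le g(B)$ to $\sum_ie_i$. Therefore
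$$\sum_{i\in A}e_i\le S.\tag{9}$$

**Step 4: A reserve rule.** As the contracts of $R$ are flagged, place them in bins of capacity $r^2$. Keep one open bin for each residue of $\log_2C_i$ modulo $L$, and open another only when it is full. The number of bins is at most
$$D=65m/r^2+L=O(\sqrt n),$$
because $m/r^2\le144\sqrt n$ and $N/r^2\le144n$.

Let $P_i$ be the set of earlier members of $i$'s bin that have the same quota as $i$. Apply Proposition 3.1 with $(r^2,2r)$ in place of $(M,k)$. The resulting polynomial $a$ has degree at most $2r-1$, and $a(0)>1/2$. In every period $t\ge\tau_i$, contract $i\in R$ *claims* the share
$$\chi_i(B)=\mathbf 1[i\in B]\;\phi(|B\cap A_i|)\;a(|B\cap P_i|).$$
This function has degree at most $6r-3\le k$. Hence the value of the claim,
$$Y_i=\frac1{C_i}\sum_{t\ge\tau_i}\sum_B\lambda_t(B)\chi_i(B),$$
is already known at the bit at which $i$ is flagged. In particular, it cannot shrink in those continuations in which $v=i$.

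Honor the claim on type $B$ only if $B\cap A_i^-=\emptyset$. Two different quotas in one bin differ by a factor of at least $2^L$. So the contracts in $B$ from one bin whose claims are honored all have the same quota. Their numbers $|B\cap P_i|$ are distinct and less than $r^2$, so their claims sum to at most one. We can therefore pay every honored claim at the rate $1/D$.

The claims of $i$ that are not honored are worth at most $e_i$. Thus each $i\in R$ obtains fill at least $(Y_i-e_i)^+/D$. At the bit at which $i$ is flagged, this bound is known, and $v=i$ has conditional probability at least $\delta$. Together with (9), this gives
$$V\ge\frac\delta D\Big(\mathbb E\sum_{i\in R}Y_i-S\Big).\tag{10}$$

**Step 5: Comparison with hindsight.** For every $t$, $B$ and $i\in R\cap B$, we assert that
$$\frac1{C_i}\le8N\max_{j\in B}\frac{w_j(t)}{C_j}+g(B)+2\sum_{j\in R:\ \tau_j\le t}\frac{\chi_j(B)}{C_j}.\tag{11}$$
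If $t<\tau_i$, then $w_i(t)\ge1/(8N)$ and the first term suffices. Otherwise, let $j$ be the earliest flagged member of $B\cap(P_i\cup\{i\})$. Then $\tau_j\le t$, $C_j=C_i$ and $B\cap P_j=\emptyset$. Hence $2\chi_j(B)\ge\phi(|B\cap A_i|)$, and (8) supplies the remainder.

By (H2), some allocation gives $R$ total fill at least $|R|-m$. So
$$|R|-m\le\sum_{t,B}\lambda_t(B)\max_{i\in R\cap B}\frac1{C_i},$$
where an empty maximum is zero. Take expectations and use (5), (11), (4), (10) and (7):
$$m\le8NV+S+2\Big(\frac{DV}\delta+S\Big)\le32NV+16mDV.$$
Thus $V\ge1/(32\sqrt n+16D)=\Omega(1/\sqrt n)$. This completes the proof of Proposition 5.2. ∎

**Theorem 5.1 (Optimal Fill Rate with Feedback).** *For all $N,k\ge1$, with absolute constants,*
$$\Phi_{\rm fb}(N,k)=\Theta\big(\min\{1,\ k/\sqrt N\}\big).$$

**Proof:** For $k\le\sqrt N$, combine Propositions 5.1 and 5.3. For larger $k$, use only the forecast of order $\lfloor\sqrt N\rfloor$. ∎

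## 6 The Cost of Complete Fulfillment

We now return to the objective of [9], in which every quota must be met and cost is minimized. Throughout this section markets are $d$-elastic. Put $\alpha=1+1/d$ and $q=d+1$, so that $1/\alpha+1/q=1$.

Buying $s$ items from a curve $\lambda x^d$ costs
$$\frac{s^\alpha}{\alpha\lambda^{1/d}}.\tag{12}$$
By Hölder's inequality, (12) is also a lower bound on the cost of $s$ items from several curves of total weight at most $\lambda$.

### 6.1 Plans

**Proposition 6.1 (Cost of a Plan).** *We have*
$$\tfrac12\Big(\frac N{20k^2}\Big)^{1/d}\le\Gamma_{\rm plan}\le2(5n)^{1/d}.$$

**Proof:** The forecast bounds all weights, so the infimum of $J^\star$ over the markets with a given forecast is positive. Choose $W^\circ$ within a factor of two of it. Let $\theta\ge1/(5n)$ be as in Proposition 4.1. The quotas $C/\theta$ cost $\theta^{-\alpha}J^\star(W^\circ)$ in $W^\circ$. Applied to these quotas, Proposition 4.1 delivers $C$ at cost at most $\theta^{-1/d}J^\star(W^\circ)$. This proves the upper bound.

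For the lower bound, use one period, unit quotas, and the weights $2\nu$ and $\mu+\nu$ from Proposition 3.2 with $M=N$. These have the same forecast. Under $2\nu$, a plan that fulfills all contracts pays at least $(N/\alpha)\big(N/(20k^2)\big)^{1/d}$. A plan's cost is linear and nondecreasing in the weights, so it pays at least half as much under $\mu+\nu$. In that market, the singleton types give $J^\star\le N/\alpha$. ∎

### 6.2 A Sequence of Shortages

With feedback, the bidder can wait for a better period. The next example punishes waiting by making each period more expensive than the one before.

**Proposition 6.2 (Limit of Feedback on Cost).** *If $n_0=N/(10k^2)\ge1$, then*
$$\Gamma_{\rm fb}\ge\frac{(n_0/2)^{1/d}}{(1+\log_2n_0)^{\alpha}}.$$

**Proof:** Take unit quotas, the measures $\mu,\nu$ for $M=N$, and periods $0,\dots,L$, where $L=\lfloor\log_2n_0\rfloor$. Period $0$ has weight $2^{-L-1}N$ on the type $[N]$. In market $L+1$, each period $l\ge1$ has weights $2^{-l}\nu$. Market $l$, for $1\le l\le L$, differs from it only in having weights $2^{-l}\mu$ in period $l$. All these markets have the same forecast.

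Measure costs in units of $N/\alpha$. Market $l$ has optimal cost at most $2^{l/d}$. For $l\le L$ this is achieved by the singleton types of period $l$, and for $l=L+1$ by period $0$.

Suppose a policy with ratio $\Gamma$ buys $Ns_l$ items in period $l$ of market $L+1$. Then $\sum_ls_l\ge1$. Market $l+1$ agrees with market $L+1$ through period $l$, so the policy makes the same purchase there. By (12),
$$s_0^\alpha\,2^{(L+1)/d}\le\Gamma2^{1/d},\qquad s_l^\alpha\,(2^ln_0)^{1/d}\le\Gamma2^{(l+1)/d}\quad(1\le l\le L).$$
Since $2^{-L}\le2/n_0$, every $s_l^\alpha$ is at most $\Gamma(2/n_0)^{1/d}$. Some $s_l$ is at least $1/(L+1)$, and the bound follows. ∎

### 6.3 A Matching Policy

The logarithmic saving left open by this example is available for every forecast.

**Proposition 6.3 (Cost with Feedback).** *We have $\Gamma_{\rm fb}\le\kappa^\alpha$, where*
$$\kappa=\frac{(25\alpha+2)\,n^{1/q}}{1+(\ln n)/(4q)}.$$

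**Proof:**

*Duality.* Describe a policy by the quantity it buys for each contract, from each type of positive weight, after each history. Quantities for contract $i$ may be restricted to $[0,C_i]$ without increasing the optimal cost. In each market, deliveries are linear in these quantities and cost is continuous and convex.

As in Step 1 of Section 5.4, compactness and the minimax theorem reduce the claim to the following. For a dyadic prior of full support on finitely many markets with the given forecast, let $V$ be the least expected cost of a policy that fulfills all contracts in all of them. We must show that $V\le\kappa^\alpha\bar J$, where $\bar J=\mathbb EJ^\star$.

For $z\in\mathbb R^N_+$, put
$$H_t^\lambda(z)=\sum_B\lambda_t(B)\max_{i\in B}z_i^q.$$
The problem defining $V$ is a feasible finite convex program with linear constraints, so it has Lagrange multipliers. Write the multiplier of quota $i$ in market $\lambda$ as $\mathbb P(\lambda)P_i(\lambda)$, with $P_i\ge0$. Let $p_i$ be the martingale of $P_i$ from Proposition 3.3, and let $p_i(t)$ be its value after block $t$. The convex conjugate of (12) at $u\ge0$ is $\lambda u^q/q$. Minimizing the Lagrangian over nonnegative quantities therefore gives
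$$V=p(0)\cdot C-\frac{\bar H}q,\qquad\bar H=\mathbb E\sum_tH^\lambda_t(p(t)).\tag{13}$$

*A maximal inequality.* Let $p_i^*(t)$ be the largest value of $p_i$ up to the end of block $t$, including its initial value. We show that
$$\mathbb E\sum_tH_t^\lambda(p^*(t))\le25\,n\,\alpha^q\bar H.\tag{14}$$
Doob's inequality does not apply directly, because the weights $\lambda_t$ are correlated with the martingales. The forecast allows us to replace them by fixed weights.

Suppose that $z$ is supported on a set $X$ of at most $k^2$ contracts. Order $X$ by decreasing $z_i$, and use Proposition 3.1 with $M=k^2$. Then
$$\tfrac15\max_{i\in B}z_i^q\le\sum_{i\in B\cap X}a(\operatorname{rk}_i(B))\,z_i^q\le\max_{i\in B}z_i^q .$$
The middle expression has degree at most $k$. Hence $H^\lambda_t(z)\le5H_t^{\lambda'}(z)$ for any two markets $\lambda,\lambda'$ with the given forecast.

Fix one such market $\lambda^\circ$. Let $X$ be an independent, uniformly random set of $\min\{N,k^2\}$ contracts, so that it contains each contract with probability $1/n$. Then
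$$\begin{aligned}
\mathbb EH_t^\lambda(p^*(t))&\le n\,\mathbb EH_t^\lambda(\mathbf 1_Xp^*(t))\le5n\,\mathbb EH_t^{\lambda^\circ}(\mathbf 1_Xp^*(t))\\
&\le5n\alpha^q\,\mathbb EH_t^{\lambda^\circ}(\mathbf 1_Xp(t))\le25n\alpha^q\,\mathbb EH_t^\lambda(p(t)).
\end{aligned}$$
The third step is Doob's $L^q$ inequality for the nonnegative submartingales $\max_{i\in B\cap X}p_i$, whose constant is $(q/(q-1))^q=\alpha^q$. Summing over $t$ proves (14).

*A reverse inequality.* Let $\eta=n^{1/q}$. We next show that
$$\mathbb E\min_t\big[p_i^*(t)+2\eta\,p_i(t)\big]\ge\big(1+\tfrac14\ln\eta\big)\,p_i(0).\tag{15}$$
The argument is the reverse maximal estimate familiar from $L\log L$ theory [5, 12].

There is nothing to prove if $p_i(0)=0$, so normalize $p_i(0)=1$. For $1<u\le\eta$, stop $p_i$ when it first leaves $[1/2,u)$, or at the last bit. The stopped value has mean one and is at most $2u$. It is therefore at least $1/2$ with probability at least $1/(4u)$.

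On that event, every $t$ has either $p_i^*(t)\ge u$ or $p_i(t)\ge1/2$, so the minimum in (15) is at least $u$. The minimum is always at least one. Integrating over $u$ proves (15).

*Conclusion.* Let $y_i(t)$ be the deliveries of an optimal solution for the realized market. By (12) and Hölder's inequality, any nonnegative random vectors $z(t)$ satisfy
$$\mathbb E\sum_tz(t)\cdot y(t)\le(\alpha\bar J)^{1/\alpha}\Big(\mathbb E\sum_tH_t^\lambda(z(t))\Big)^{1/q}.$$
Apply this to $p^*$ and to $p$. Since $\sum_ty_i(t)\ge C_i$, inequalities (15) and (14) give
$$\big(1+\tfrac14\ln\eta\big)\,p(0)\cdot C\le\mathbb E\sum_t\big(p^*(t)+2\eta\,p(t)\big)\cdot y(t)\le(25\alpha+2)\,\eta\,(\alpha\bar J)^{1/\alpha}\bar H^{1/q}.$$
By Young's inequality,
$$p(0)\cdot C\le\kappa(\alpha\bar J)^{1/\alpha}\bar H^{1/q}\le\kappa^\alpha\bar J+\bar H/q.$$
Now (13) gives $V\le\kappa^\alpha\bar J$. ∎

**Theorem 6.1 (Optimal Cost Ratios).** *Let $d>0$ and $n=\max\{1,N/k^2\}$. For $d$-elastic markets, with constants depending only on $d$,*
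$$\Gamma_{\rm plan}(N,k,d)=\Theta_d\big(n^{1/d}\big),\qquad\Gamma_{\rm fb}(N,k,d)=\Theta_d\Big(\frac{n^{1/d}}{(\log2n)^{1+1/d}}\Big).$$

**Proof:** Combine Propositions 6.1–6.3, noting that $\alpha/q=1/d$. For $n<10$, the lower bounds hold because every cost ratio is at least one. ∎

## 7 Conclusion

The full targeting decomposition is more than a nearly optimal plan needs. Overlaps of order $\lceil2\sqrt{N\ln(1/\varepsilon)}\rceil$ deliver a fraction $1-\varepsilon$ of every quota within any sufficient budget. At order $o(\sqrt N)$, no plan or feedback policy guarantees a constant fraction. In that range we have found the exact order of the loss, in fill rate for general continuous supply curves and in cost for power-law curves.

These are worst-case results for fluid supply and exact forecasts. We have not determined whether the feedback guarantees can be attained in time polynomial in the size of the forecast, or when the bidder sees only the prices of the items it wins.

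## A Proofs

**Proof of Proposition 3.1:** Let $r=\min\{M,\lceil k/2\rceil\}$. We use the Hahn polynomials with both parameters zero [10, Section 9.5]. These are polynomials $Q_0,\dots,Q_{M-1}$, with $\deg Q_l=l$ and $Q_l(0)=1$, that are orthogonal for counting measure on $\{0,\dots,M-1\}$. Their norms are
$$\|Q_l\|^2=\frac{(M+l)!\,(M-1-l)!}{(2l+1)\,((M-1)!)^2}.$$

Put $D_l=\prod_{j=1}^l\frac{M-j}{M+j-1}$. Then
$$D_l-D_{l+1}=D_l\,\frac{2l+1}{M+l}=\|Q_l\|^{-2}.$$
So the polynomial $Q=\sum_{l<r}Q_l/\|Q_l\|^2$ satisfies $Q(0)=\|Q\|^2=1-D_r$.

Set $a=Q^2/(1-D_r)$. It is nonnegative, has degree at most $2r-2\le k-1$, sums to one, and has $a(0)=1-D_r$.

If $r=M$, then $D_r=0$. Otherwise $r\ge k/2$. With $u_j=(2j-1)/(2M-1)$,
$$D_r=\prod_{j=1}^r\frac{1-u_j}{1+u_j}\le\exp\Big(-2\sum_{j=1}^ru_j\Big)\le e^{-r^2/M}\le e^{-k^2/(4M)}.\qquad∎$$

**Proof of Proposition 3.2:** If $M\le2k^2$, let both measures put unit mass on each singleton.

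Otherwise, let $\beta=\lfloor(M-1)/(2k^2)\rfloor\ge1$. Then $M\le2k^2(\beta+1)\le4k^2\beta$. Take the nodes
$$h_j=1+\beta j^2\le(M+1)/2,\qquad0\le j\le k.$$
Their Lagrange weights at zero are $\ell_j=\prod_{i\ne j}h_i/(h_i-h_j)$, and $\ell_j$ has sign $(-1)^j$. Every polynomial $P$ of degree at most $k$ satisfies $\sum_j\ell_jP(h_j)=P(0)$.

For $j\ge1$ we have $\prod_{0\le i\le k,\ i\ne j}|i^2-j^2|=(k-j)!\,(k+j)!/2$. Hence
$$\frac{|\ell_j|}{\ell_0}=\frac1{h_j}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac2{\beta j^2}.$$

Spread mass $M|\ell_j|/\ell_0$ uniformly over the sets of size $h_j$. Assign it to $\mu$ if $j$ is even, and to $\nu$ if $j$ is odd. Then $\mu(\{i\})=1$ for all $i$, and
$$|\nu|\le\frac{2M}\beta\sum_{j\text{ odd}}\frac1{j^2}=\frac{\pi^2M}{4\beta}\le10k^2.$$

Finally, a uniformly random set of size $h$ contains a given set of size $l$ with probability $\binom hl/\binom Ml$. For $1\le l\le k$, this is a polynomial in $h$ of degree at most $k$ that vanishes at zero. The overlaps of $\mu$ and $\nu$ therefore agree. ∎
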